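# The Minimax Risk of Embedding a Sparse Multilayer Random Dot Product Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately latent positions can be estimated from a multilayer network of bounded average degree. The layers may be undirected, directed or bipartite, with connectivity matrices that need not commute or have full rank, and expected degrees do not depend on latent position. The asymptotic minimax error is given exactly by a random matrix Riccati equation. It is attained by a polynomial-time spectral embedding that knows none of the connectivity parameters, and no embedding of dimension $o(n)$ improves on it, whatever its computational cost. The formula yields a sharp recovery threshold and shows that information is superadditive over layers. In the same regime, unfolded adjacency spectral embedding recovers nothing. We also disprove a conjecture of Jones and Rubin-Delanchy on its Chernoff information.

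## 1 Introduction

The same people, computers or genes are often observed through several graphs at once, and a joint embedding turns those graphs into one vector per node. The multilayer random dot product graph (MRDPG) of Jones and Rubin-Delanchy [1] is a particularly flexible model for this task. Each layer has its own bilinear kernel, may be undirected, directed or bipartite, and may reveal only part of the latent space. Their unfolded adjacency spectral embedding (UASE) places the adjacency matrices side by side and extracts the leading singular vectors. They prove consistency and asymptotic normality when degrees grow polynomially, and end by asking how much is gained by embedding layers jointly.

Later work has sharpened the theory of joint embedding where the signal is strong enough for the error to vanish [2, 3]. When the degrees and the number of layers are bounded, the error does not vanish, and an extra layer can decide whether anything is recoverable at all.

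Most results at bounded degree concern *weak recovery*, meaning some positive correlation with the truth. For a single block model this is possible above the Kesten–Stigum threshold [4, 5, 6, 7]. Liu, Mohanty and Raghavendra [8] reach the corresponding threshold in a broad class of models with finitely many labels and known parameters. Gong, Huang and Li [9] find the sharp threshold for several layers with two balanced communities. For Gaussian matrix observations, Rossetti and Reeves [10] analyse message passing and Yang, Sen and Lu [11] obtain sharp spectral thresholds. The best possible *accuracy* at bounded degree is known for special symmetric block models, notably with two communities [12, 13]. We know of no such result for general latent positions observed through several layers.

We give one here. We construct an embedding whose error covariance is asymptotically at most an explicit matrix $I-\bar Q$, for every latent distribution (Theorem 1). This matrix depends only on the mean degrees and on the correlation of latent positions across an edge of each layer. We then show that no embedding can guarantee more (Theorem 2). The resulting formula identifies which latent directions can be recovered and what each layer contributes (Theorem 4).

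Several ingredients come from earlier work. In one dimension our recursion is the electrical network recursion for linear reconstruction on trees [14]; see also [15] for Gaussian trees and [16] for graphs with partially known labels. Revealing distant latent variables to obtain a lower bound follows [17]. Held-out edges are used in [7, 18].

The main new device is a *sieve*. The best linear predictor of a node's position from the true positions of distant nodes cannot be computed, but it lies close to a computable subspace of dimension $\eta n$, with $\eta$ small. Compressing a held-out part of the unfolding to that subspace lowers the dimension to $\eta^{3/2}n$ with little loss, and this step can be repeated. The argument uses only second and fourth moments and needs no bound on the extreme eigenvalues of a sparse graph.

Section 2 gives the model, the embedding and the main results. Section 3 studies the benefit of additional layers, Section 4 makes the comparison with the UASE, and Section 5 concludes. The longer proofs are in the Appendix.

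## 2 The sparse multilayer random dot product graph

Nodes are divided into finitely many known *types*, with $n_s$ nodes of type $s$. A layer is an undirected or directed graph without loops on one type, or a bipartite graph between two types. In [1], every layer has the common nodes as its rows.

Let $\mathcal A$ list the $k$ layers together with the transposes of those that are not undirected. We write $a:s\to t$ if the adjacency matrix $\mathbf A^{(a)}$ has rows of type $s$ and columns of type $t$, and $\bar a$ for the transpose of $a$.

**Definition 1** (The sparse multilayer model). Nodes of type $s$ have independent latent variables $x_i\sim F_s$. Given these, the possible edges appear independently, with probabilities
$$\mathbf P^{(a)}_{ij}=\beta_aK_a(x_i,x_j)/n,$$
where $\beta_{\bar a}=\beta_a>0$ and $K_{\bar a}(y,x)=K_a(x,y)\ge0$.

The model belongs to the class $\mathcal M(\beta,\theta,M)$ if it is equipped with *latent coordinates* $\xi_s(x)\in\mathbb R^{d_s}$, centred and with identity covariance under $F_s$, such that $K_a\le M$, $\|\xi_s\|\le M$, and for every $a:s\to t$ and every $x$,
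$$\int K_a(x,y)\,dF_t(y)=1,\qquad \int K_a(x,y)\,\xi_t(y)\,dF_t(y)=\theta_a^\top\xi_s(x). \tag{1}$$

The first condition says that expected degrees carry no information. The second says that the coordinates regress linearly along edges. The matrix $\theta_a\in\mathbb R^{d_s\times d_t}$ is their correlation across an edge, so $\theta_{\bar a}=\theta_a^\top$.

The *unfoldings* at type $s$ are $\mathbf A=[\mathbf A^{(a)}]_{a:s\to\cdot}$ and $\mathbf P=[\mathbf P^{(a)}]_{a:s\to\cdot}$, with diagonal entries retained in $\mathbf P$. The model has *dimension at most $m$* at $s$ if $\mathbf P$ always has rank at most $m$.

Every MRDPG with sparsity factor $1/n$ and position-independent expected degrees is of this form. Indeed, the constant function then lies in the span of the coordinates of the latent position. Taking $\xi_s$ to be an orthonormal basis of the centred part of that span gives
$$K_a(x,y)=1+\xi_s(x)^\top\theta_a\xi_t(y).$$
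Definition 1 also allows the coordinates of interest to be accompanied by further latent structure.

As in [1], positions are to be recovered up to a linear transformation.

**Definition 2** (Embedding error). Let $\mathbf\Xi\in\mathbb R^{n_s\times d_s}$ have rows $\xi_i=\xi_s(x_i)$. For an embedding $\hat{\mathbf X}$ of the nodes of type $s$, let $\Pi$ be the orthogonal projector onto its column space. Its *error matrix* is
$$\mathcal E(\hat{\mathbf X})=\mathcal E(\Pi)=n_s^{-1}\,\mathbf\Xi^\top(I-\Pi)\mathbf\Xi .$$

Thus $\operatorname{tr}\mathcal E=\min_{\mathbf L}\|\hat{\mathbf X}\mathbf L-\mathbf\Xi\|_F^2/n_s$, and an uninformative embedding has $\mathcal E\approx I$. We write $\preceq$ for the positive semidefinite order and $\|\cdot\|$ for the spectral norm.

### 2.1 Asymptotics and the limiting tree

The number of layers and the parameters $\beta,\theta$ are fixed, and $n_s/n\to c_s>0$. For $a:s\to t$, the limiting mean degree is $\mu_a=\beta_ac_t$. We exclude perfect correlation by assuming throughout that
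$$\gamma:=1-\max_a\|\theta_a\|^2>0 .$$

Consider the random rooted tree in which each vertex of type $s$ has, independently for every $a:s\to t$, a Poisson$(\mu_a)$ number of children of type $t$, joined to it by edges labelled $a$. Write $a_j$ for the label of the edge above $j$. Put $Q_v^{(0)}=I$ at every vertex, and define
$$Q_v^{(h)}=I-\big(I+\Gamma_v^{(h)}\big)^{-1},\qquad 
\Gamma_v^{(h)}=\sum_{j\text{ child of }v}\Big[\big(I-\theta_{a_j}Q_j^{(h-1)}\theta_{a_j}^\top\big)^{-1}-I\Big]. \tag{2}$$

By Proposition 7 below, $Q_v^{(h)}$ decreases to a limit $Q_v$. The limits $Q_v,\Gamma_v$ satisfy (2) without superscripts, which is a Riccati equation in distribution. For a root $o$ of type $s$, set
$$\bar Q_s=\mathbb E\,Q_o .$$

The recursion describes prediction in the *Gaussian field* on the tree,
$$\zeta_o\sim N(0,I),\qquad \zeta_j=\theta_{a_j}^\top\zeta_{\mathrm{parent}(j)}+e_j,\qquad e_j\sim N(0,I-\theta_{a_j}^\top\theta_{a_j}), \tag{3}$$
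where the $e_j$ are independent. For a given tree and depth $h\ge1$, define weight matrices $W_j(\theta)$ by
$$\mathbb E[\zeta_o\mid \zeta_j,\ j\text{ at depth }h]=\sum_jW_j(\theta)\zeta_j .$$

### 2.2 The sieved embedding

Let $\mathrm{Top}_p(\mathbf H)$ project onto the $p$ leading left singular vectors of $\mathbf H$, omitting any with singular value zero. The *$h$-neighbourhood* of a node consists of all edges, in all layers, that meet a node at distance less than $h$ from it. Distances ignore direction.

Give every possible edge an independent uniform mark in $[0,1]$. For an interval $J$, obtain $\mathbf A_J$ from $\mathbf A$ by keeping the entries marked in $J$ and dividing by $|J|$. For a projector $\Pi$ and disjoint intervals $J,J'$, put
$$\mathbf H(\Pi;J,J')=\Pi\,\mathbf A_J\mathbf A_{J'}^\top\,\Pi .$$

A *candidate of level $\ell$* is a tuple $(\vartheta,h,N,\varepsilon,\eta)$. Here $h,N,1/\varepsilon,1/\eta$ are integers in $[3,\ell]$. The matrices $\vartheta_a$ have compatible sizes at most $\ell$ and rational entries with denominators at most $\ell$, and they satisfy $\vartheta_{\bar a}=\vartheta_a^\top$ and $\|\vartheta_a\|<1$. There are finitely many candidates at each level.

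**Definition 3** (The sieved embedding). Fix a type $s$, a dimension $m$ and a level $\ell$. Carry out steps 1 and 2 for each candidate, and then step 3.

1. *Local weights.* Keep the edges marked in $[0,1-2\varepsilon]$. If the $h$-neighbourhood of a node $i$ of type $s$ is a tree with at most $N$ vertices, let $W_{ij}=W_j(\vartheta)$ for $j$ at depth $h$ in that tree. All other $W_{ij}$ are zero. Let the $i$th row of $\mathbf M$ list the entries of all the $W_{ij}$, and put $\Pi_0=\mathrm{Top}_{\lceil\eta n\rceil}(\mathbf M)$.

2. *Sieve.* Let $\eta_r=\eta^{(3/2)^r}$. Take disjoint intervals $J_1,J_1',J_2,J_2',\dots$ in $(1-2\varepsilon,1-\varepsilon]$ with $|J_r|=|J_r'|=\varepsilon2^{-r-1}$. Put
$$\Pi_r=\mathrm{Top}_{\lceil\eta_rn\rceil}\,\mathbf H(\Pi_{r-1};J_r,J_r'),$$
stopping at the first index $r_*$ with $\eta_{r_*}\le n^{-3/5}$.

3. *Merge.* Let $\Pi_+$ project onto the sum, over all candidates, of the ranges of $\Pi_{r_*}$. Let $J,J'$ be the two halves of $(1-1/\ell,1]$. The columns of $\hat{\mathbf X}$ are a basis for the range of $\hat\Pi=\mathrm{Top}_m\,\mathbf H(\Pi_+;J,J')$.

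For fixed $\ell$, this takes $O(\log\log n)$ products and singular value decompositions of matrices of order $O(n)$. It uses no knowledge of $\beta$, $\theta$, the kernels or the latent distributions.

### 2.3 Theoretical results

For the upper bound we use the analogue of the full-rank condition of [1]:
$$\sum_{a:s\to\cdot}\theta_a\theta_a^\top\ \text{ is invertible.} \tag{4}$$
This only removes coordinates that are invisible in every layer. Individual layers may have any rank.

**Theorem 1** (Error of the sieved embedding). *Assume (4), and fix $M$ and $\delta>0$. There is $\ell_0$ such that the following holds for every $\ell\ge\ell_0$, every $m$ and all sufficiently large $n$. In every model of $\mathcal M(\beta,\theta,M)$ with dimension at most $m$ at $s$, the sieved embedding satisfies*
$$\mathbb E\,\mathcal E(\hat{\mathbf X})\preceq I-\bar Q_s+\delta I .$$
*For kernels of arbitrary rank, the same holds with $\delta+C/m$ in place of $\delta$, where $C$ depends only on $\beta,\theta,M$ and the proportions $c_t$.*

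**Theorem 2** (Lower bound for all embeddings). *For every $\beta,\theta$ and $\delta>0$, there are $M$ and a finite-dimensional model in $\mathcal M(\beta,\theta,M)$, with bilinear kernels in bounded latent positions, in which every sequence of embeddings with $o(n)$ columns satisfies*
$$\mathbb E\,\mathcal E(\hat{\mathbf X})\succeq I-\bar Q_s-\delta I$$
*for all sufficiently large $n$. The embedding may be randomised and may use full knowledge of the model.*

Together these give the minimax risk. Let $\mathcal M_m$ consist of the models in $\mathcal M(\beta,\theta,m)$ with dimension at most $m$ at $s$, and let
$$\mathcal R_{n,m}=\inf_{\hat{\mathbf X}\in\mathbb R^{n_s\times m}}\ \sup_{\mathcal M_m}\ \mathbb E\min_{\mathbf L}\frac{\|\hat{\mathbf X}\mathbf L-\mathbf\Xi\|_F^2}{n_s}.$$

**Corollary 3** (Minimax risk). *Under (4),*
$$\lim_{m\to\infty}\liminf_{n\to\infty}\mathcal R_{n,m}=\lim_{m\to\infty}\limsup_{n\to\infty}\mathcal R_{n,m}=d_s-\operatorname{tr}\bar Q_s .$$

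So neither unknown parameters nor a restriction to polynomial time raises the minimax risk. This is a worst-case statement. The model of Theorem 2 has nearly Gaussian coordinates accompanied by further latent dimensions, and in a particular model, such as a block model, nonlinear methods may do better.

## 3 The benefit of additional layers

For a family $V=(V_s)$ of symmetric matrices, define
$$\Phi(V)_s=\sum_{a:s\to t}\mu_a\,\theta_aV_t\theta_a^\top .$$
Since $c_s\mu_a=c_t\mu_{\bar a}$, this map is self-adjoint for the inner product $\langle V,V'\rangle=\sum_sc_s\operatorname{tr}(V_sV_s')$.

Call a family of subspaces $\mathcal C_s\subseteq\mathbb R^{d_s}$ *invariant* if $\theta_a\mathcal C_t\subseteq\mathcal C_s$ for all $a:s\to t$. Its orthogonal complement is then invariant too, because $\mathcal A$ is closed under transposition. The latent spaces therefore split orthogonally into minimal invariant families, which we call *components*. The matrices in (2) are block diagonal for this splitting. The *strength* $\tau$ of a component is the spectral radius of $\Phi$ restricted to matrices on it.

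For a set $\mathcal K$ of layers, let $\Gamma_o^{\mathcal K}$ be computed on the subtree reached from the root through those layers.

**Theorem 4** (Thresholds and superadditivity).

*(i) On a component of strength $\tau\le1$, $\bar Q$ vanishes. On a component of strength $\tau>1$, it is positive definite.*

*(ii) For disjoint sets of layers, almost surely*
$$\Gamma_o^{\mathcal K\cup\mathcal K'}\succeq\Gamma_o^{\mathcal K}+\Gamma_o^{\mathcal K'} .$$
*If every component has $\tau>1$, then deleting any layer $a:s\to t$ with $\theta_a\neq0$ strictly decreases $\operatorname{tr}\bar Q_s$.*

*(iii) If all $\beta_a\to\infty$ with $\sqrt{\beta_a}\,\theta_a$ fixed, then $\bar Q$ converges to the largest positive semidefinite solution of $Q=I-(I+\Phi(Q))^{-1}$.*

The equation in (iii) is the Gaussian-prior form of the state evolution in [10].

### 3.1 Rank considerations

In a single undirected graph, the components are eigendirections of $\theta$, and each has its own threshold. With several layers there is typically only one component. All latent directions then become recoverable together, however weakly some of them are expressed.

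The three-party example of [1] illustrates this. Take three equally likely parties and three undirected layers of mean degree $\mu$, where layer $r$ separates party $r$ from the other two. Let $u_1,u_2,u_3\in\mathbb R^2$ be unit vectors at angles of $120^\circ$. Give party $z$ the coordinates $\sqrt2\,u_z$, and let $\theta_r=\alpha u_ru_r^\top$ with $0<\alpha<1$.

The matrix $\sum_{r\in\mathcal K}u_ru_r^\top$ is the Perron eigenvector for the layers in $\mathcal K$. Superposing all three layers gives one graph with mean degree $3\mu$ and $\theta=\alpha I/2$. The strengths are:

| Data | Superposition | One layer | Two layers | Three layers |
|---|---|---|---|---|
| $\tau/(\mu\alpha^2)$ | $3/4$ | $1$ | $5/4$ | $3/2$ |

For $2/3<\mu\alpha^2\le4/5$, we have $\bar Q=0$ for the superposition and for every proper subset of the layers. With all three layers, the sieved embedding is correlated with both latent directions. For large degree and fixed $\tau>1$, its guaranteed error matrix tends to $I/\tau$.

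## 4 Comparison with unfolded adjacency spectral embedding

### 4.1 Bounded degree

The leading singular values of a sparse graph are produced by its nodes of high degree [19]. This has a severe effect on the UASE.

**Proposition 5.** *In every model of Definition 1 and for every fixed $m$, $\mathbb E\,\mathcal E(\mathrm{Top}_m\mathbf A)\to I$. The same holds for the unfolding of any nonempty subset of the blocks of $\mathbf A$.*

*Proof.* Fix $T$ and a block $a$. Take half of its row nodes and a disjoint half of its column nodes. Given the latent variables, the row sums of this submatrix are independent, and all but $o_{\mathbb P}(n)$ of them are asymptotically Poisson$(\mu_a/2)$. So with high probability a positive fraction of the rows have at least $T$ ones.

The expected number of pairs of rows with a one in a common column is $O(n)$. Hence with high probability $m$ of these rows have disjoint supports, and $\sigma_m(\mathbf A)\ge\sqrt T$. Thus $\sigma_m(\mathbf A)\to\infty$ in probability. Since $\mathbb E\|\mathbf A^\top\mathbf\Xi\|_F^2=O(n)$,
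$$\|\mathrm{Top}_m(\mathbf A)\,\mathbf\Xi\|_F\le\|\mathbf A^\top\mathbf\Xi\|_F/\sigma_m(\mathbf A)=o_{\mathbb P}(\sqrt n).$$
Bounded convergence completes the proof. ∎

### 4.2 Chernoff information

In dense block models, [1, Section 6] measures the quality of the UASE by $\rho_{\mathbf A}$, the leading term of the Chernoff information of its Gaussian limit. It is conjectured there that $\rho_{\mathbf A}$ always exceeds the corresponding value for some subset of layers of each smaller size, and in particular for the worst single layer.

Take two bipartite layers, each with $n$ rows, $n$ columns and two equally likely communities on each side. Let $z$ range over the columns of the block matrices in use, and put $w=(1,-1)^\top$. The definition in [1] becomes
$$\frac{\rho}{n}=\sup_{0<t<1}\frac{t(1-t)}2\,w^\top\Delta\Sigma_t^{-1}\Delta w,\qquad \Delta=\frac12\sum_zzz^\top,\qquad \Sigma_t=\frac12\sum_zv_t(z)zz^\top,$$
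where $v_t(z)=tz_1(1-z_1)+(1-t)z_2(1-z_2)$.

**Proposition 6.** *For $0<b<1/6$, let*
$$\mathbf B^{(1)}=\begin{pmatrix}\frac12+b&2b\\ \frac12-b&b\end{pmatrix},\qquad \mathbf B^{(2)}=\begin{pmatrix}\frac12-b&b\\ \frac12+b&2b\end{pmatrix}.$$
*Then $\rho_{\mathbf A}/\rho_{\mathbf A^{(r)}}\le75b/(1-4b^2)$ for both $r$. The conjecture therefore fails at $b=1/100$, and by an unbounded factor as $b\to0$.*

*Proof.* Each $\mathbf B^{(r)}$ is invertible, so for a single layer the quadratic form equals $\frac12\sum_z(z_1-z_2)^2/v_t(z)$. At $t=1/2$ the second column contributes at least $b/3$. Hence $\rho_{\mathbf A^{(r)}}/n\ge b/24$.

With both layers, $\Delta w=\frac52b^2w$. The two first columns contribute to $\Sigma_t$ a positive definite matrix that has $w$ as an eigenvector, with eigenvalue $2b^2(\frac14-b^2)$. The quadratic form is therefore at most $25b^2/(1-4b^2)$. Multiplying by $t(1-t)/2\le1/8$ gives the result. ∎

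## 5 Conclusion

At bounded degree, the minimax accuracy of a joint embedding is determined by the mean degrees and edge correlations through (2). It can be reached in polynomial time without knowing either. For the optimal embedding, additional layers never worsen the guarantee, whereas the UASE can be worse than each of its layers.

Our results require a fixed number of layers and expected degrees that do not depend on latent position. The search over candidates also makes the constant in the running time very large, so a practical version would need to fit $\theta$ from the data.

## Appendix

We first study prediction on the tree, then relate the tree to the graph, and then analyse the sieve and construct the least favourable model. Constants $C$ depend only on $\beta,\theta,M$ and the $c_t$ unless stated otherwise. Terms $o(1)$ are uniform over $\mathcal M(\beta,\theta,M)$.

Attach latent variables to the tree by drawing $x_o\sim F_s$, and drawing an $a$-child of a vertex at $x$ from $K_a(x,y)\,dF_t(y)$. We call the tree without these variables its *shape*. Write $G^{(h)}=I-Q_o^{(h)}$ and $G=I-Q_o$, and use bars for expectations.

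**Proposition 7.** *Condition on the shape, and let $h\ge1$. The best linear predictor of $\xi_o$ from the coordinates at depth $h$ is $Z=\sum_jW_j(\theta)\xi_j$. Its error covariance is $G^{(h)}$, and its weights are continuous in $\theta$. Moreover,*
$$G^{(h)}\succeq G^{(h-1)}+\gamma\sum_jW_jW_j^\top . \tag{5}$$

*Proof.* By (1), each vertex of type $t$ has marginal law $F_t$. Also $\xi_j=\theta_{a_j}^\top\xi_{\mathrm{parent}(j)}+e_j$, where $e_j$ is centred given all latent variables outside the subtree of $j$. The $e_j$ are thus uncorrelated with each other and with $\xi_o$, and have covariance $I-\theta_{a_j}^\top\theta_{a_j}\succeq\gamma I$.

The coordinates therefore have the same covariances as the field (3), and it suffices to treat that field. The joint covariance at depth $h$ is at least $\gamma I$, so the weights are unique and continuous.

We identify the error covariance by induction on $h$. For a child $j$ of the root, $\zeta_o-\theta_{a_j}\zeta_j$ is independent of the subtree of $j$. Given only the observations in that subtree, $\zeta_o$ therefore has covariance $I-\theta_{a_j}Q_j^{(h-1)}\theta_{a_j}^\top$. The subtrees are independent given $\zeta_o$, so their increments to the prior precision $I$ add. This is (2).

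Finally, write
$$Z=\sum_jW_j\theta_{a_j}^\top\zeta_{\mathrm{parent}(j)}+\sum_jW_je_j .$$
The first sum is a linear predictor from depth $h-1$. The second is independent of it and of $\zeta_o$. This gives (5). ∎

**Proposition 8.** *Theorem 4(i) holds. On a component with $\tau>1$ we have $\bar Q\succeq\kappa I$, where $\kappa>0$ depends only on $\Phi$. Any such lower bound implies, on that component,*
$$\bar G^{(h)}\preceq\bar G\preceq\bar G^{(h)}+(\kappa\gamma)^{-1}\big(\bar G^{(h)}-\bar G^{(h-1)}\big). \tag{6}$$
*If $\bar Q(\lambda)$ is obtained by replacing $\beta$ with $\lambda\beta$, then $\bar Q(\lambda)\to\bar Q$ as $\lambda\uparrow1$.*

*Proof.* Work with the Gaussian field on one component. If $\tau=0$, all $\theta_a$ vanish there and $Q=0$. Otherwise the Perron–Frobenius theorem for the positive semidefinite cone gives a nonzero $V\succeq0$ with $\Phi(V)=\tau V$. Its range is invariant, because $\tau V_s\succeq\mu_a\theta_aV_t\theta_a^\top$. By minimality, $V$ is positive definite.

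*The case $\tau\le1$.* If $Q=I-(I+\Gamma)^{-1}$, the Woodbury identity gives
$$(I-\theta Q\theta^\top)^{-1}-I=\theta\big(\Gamma^{-1}+I-\theta^\top\theta\big)^{-1}\theta^\top\preceq\theta\,\Gamma(I+\gamma\Gamma)^{-1}\theta^\top .$$
The inequality extends to singular $\Gamma$ by continuity. The summands in (2) are bounded, so $\mathbb E\Gamma$ is finite. Taking expectations in (2) and pairing with $V$,
$$\langle V,\mathbb E\Gamma\rangle\le\tau\,\big\langle V,\mathbb E[\Gamma(I+\gamma\Gamma)^{-1}]\big\rangle .$$
As $V$ is positive definite, this forces $\Gamma=0$ almost surely.

*The case $\tau>1$.* Define $Y_v^{(0)}=V\zeta_v$ and $Y_v^{(h)}=\tau^{-1}\sum_{j\text{ child of }v}\theta_{a_j}Y_j^{(h-1)}$. Averaging over the shape, the formulas for the mean and covariance of a compound Poisson sum give
$$\mathbb E[Y_v^{(h)}\mid\zeta_v]=V\zeta_v,\qquad \Sigma^{(h)}:=\mathbb E\,Y^{(h)}Y^{(h)\top}=V^2+\tau^{-2}\Phi(\Sigma^{(h-1)}).$$
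The map $\tau^{-2}\Phi$ has norm $1/\tau<1$. So there is $\kappa>0$ with $V^{-1}\Sigma^{(h)}V^{-1}\preceq\kappa^{-1}I$ for all $h$. The linear predictor $\kappa V^{-1}Y_o^{(h)}$ then has mean error covariance at most $(1-\kappa)I$. Hence $\bar Q\succeq\kappa I$.

*Inequality (6).* The first inequality follows from (5). For the second, let $Z_j$ be the best predictor of $\zeta_j$ from its descendants $H$ levels below, where $j$ is at depth $h$. Given the shape, $\mathbb E[Z_j\mid\zeta_j]=Q_j^{(H)}\zeta_j$ and $\mathbb EZ_jZ_j^\top=Q_j^{(H)}$.

Put $\tilde\zeta_j=(\bar Q^{(H)})^{-1}Z_j$. Given the shape and field down to depth $h$, these vectors are independent with means $\zeta_j$. Given only the shape down to that depth, $\tilde\zeta_j-\zeta_j$ has covariance $(\bar Q^{(H)})^{-1}-I\preceq\kappa^{-1}I$. Since $\sum_jW_j\tilde\zeta_j$ is a linear predictor from depth $h+H$,
$$\bar G^{(h+H)}\preceq\bar G^{(h)}+\kappa^{-1}\,\mathbb E\sum_jW_jW_j^\top .$$
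Apply (5) and let $H\to\infty$.

*Continuity.* Lowering $\lambda$ deletes subtrees, so $\bar Q(\lambda)$ is increasing in $\lambda$. There is nothing to prove if $\tau\le1$. Otherwise choose $\lambda_0<1$ with $\lambda_0\tau>1$. Then (6) holds with one $\kappa$ for all $\lambda\in[\lambda_0,1]$. For fixed $h$, $\bar G^{(h)}(\lambda)$ is continuous in $\lambda$. Let $\lambda\uparrow1$ in (6), and then $h\to\infty$. ∎

The next result adapts the local comparison of [17]. For a node $i$, let $B_i$ be the set of nodes at distance less than $h$. Let $\mathcal G_i$ be generated by all the layers and the latent variables outside $B_i$. Let $\Omega_i$ be the event that the $h$-neighbourhood of $i$ is a tree with at most $N$ vertices.

**Proposition 9.** *Fix $h$ and $N$.*

*(i) The $h$-neighbourhood of $i$, with its latent variables, converges in total variation to the tree down to depth $h$.*

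*(ii) On $\Omega_i$, the law of $x_i$ given $\mathcal G_i$ is within $o_{\mathbb P}(1)$, in total variation, of the law of $x_o$ given the same shape and the same latent variables at depth $h$.*

*Proof.* Constants here may depend on $h$ and $N$. Fix a placement of a tree with at most $N$ vertices, and let $B$ be its vertices at depth less than $h$. Given the latent variables, the probability that this is the neighbourhood of $i$ equals
$$g\prod_{\text{edges }uv}\beta_aK_a(x_u,x_v)/n,$$
where $g$ is the probability that no other edge meets $B$. Summing over the labels $a$ that start at the type of $v$, and over nodes $j$ of the matching type,
$$\log g=-\sum_{v\in B}\sum_a\mu_a+O(D),\qquad D=\frac1n+\sum_{v\in B}\sum_a\Big|\frac{\beta_a}n\sum_{j\notin B}K_a(x_v,x_j)-\mu_a\Big| .$$
The variable $D$ is bounded. By (1) and Chebyshev's inequality, its mean over the latent variables outside the tree is $o(1)$, uniformly in those inside. Summing over placements gives the Poisson probability of the shape, times the density $\prod K_a$, times $1+o(1)$. These limits have total mass one over all finite shapes, which proves (i).

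On $\Omega_i$, the density of $(x_v)_{v\in B_i}$ given $\mathcal G_i$ is proportional to $g\prod K_a$. On the tree it is proportional to $\prod K_a$. Their distance is therefore at most $C\,\mathbb E[D\mid\mathcal G_i]$, with $B=B_i$.

Extending the inner sum in $D$ to all $j$ changes $D$ by $O(1/n)$ on $\Omega_i$. After this change, the term belonging to each fixed $v$ has mean $o(1)$ and depends only on latent variables. Counting paths shows that, given those variables, $\mathbb P(v\in B_i)\le C/n$ for $v\ne i$. Hence $\mathbb E[D\mathbf 1_{\Omega_i}]=o(1)$. ∎

**Proposition 10** (The sieve). *For each fixed candidate,*
$$\mathbb E\|(\Pi_0-\Pi_{r_*})\mathbf P\|\le C\varepsilon^{-1/2}\sum_{r\ge0}2^{r/2}\eta_r^{1/16}+o(1). \tag{7}$$
*The series tends to zero as $\eta\to0$. For each fixed $\ell$,*
$$\mathbb E\|(\Pi_+-\hat\Pi)\mathbf P\|^2\le\mathbb E\,\sigma_{m+1}(\mathbf P)^2+o(1). \tag{8}$$

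*Proof.* The entries of $\mathbf P$ are $O(1/n)$, so $\|\mathbf P\|_F\le C$.

*The marks.* Let $\mathbf P_J$ be the mean of $\mathbf A_J$ given the latent variables and the marks. The missing loops contribute $O(1/n)$ to $\|\mathbf P_J-\mathbf P\|$. Let $\mathbf D$ be the rest of this difference.

Given the latent variables, the entries of $\mathbf D$ are centred, bounded by $C/(n|J|)$, and independent for distinct possible edges. A term of $\mathbb E\operatorname{tr}(\mathbf D\mathbf D^\top)^2$ vanishes unless each edge in it occurs at least twice, which leaves $O(n^3)$ terms. So $\mathbb E\|\mathbf D\|^4\le C/(n|J|^4)$.

We use $O(\log\log n)$ intervals, each of length at least $(\log n)^{-O(1)}$. With probability $1-o(1)$, therefore, $\|\mathbf P_J-\mathbf P\|\le n^{-1/5}$ for all of them. We work on this event. Its complement contributes $o(1)$ to (7) and (8).

*The noise.* Consider one use of $\mathbf H=\mathbf H(\Pi;J,J')$, with $|J|=|J'|=\epsilon$ and $\operatorname{rank}\Pi\le p$. Condition on the latent variables, all marks, and all edges marked outside $J\cup J'$. This fixes $\Pi$.

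The matrices $\mathbf E=\mathbf A_J-\mathbf P_J$ and $\mathbf E'=\mathbf A_{J'}-\mathbf P_{J'}$ are then independent and centred. Each possible edge occupies at most two entries and has variance at most $C/(n\epsilon^2)$. Thus, for fixed matrices $\mathbf U,\mathbf V$,
$$\mathbb E\|\mathbf U\mathbf E\mathbf V\|_F^2\le\frac{C}{n\epsilon^2}\|\mathbf U\|_F^2\|\mathbf V\|_F^2, \tag{9}$$
and likewise for $\mathbf E'$.

Write $\mathbf H=\mathbf S+\mathbf R+\mathbf D'$, where
$$\mathbf S=\Pi\mathbf P\mathbf P^\top\Pi,\qquad \mathbf R=\Pi\big(\mathbf E\mathbf P_{J'}^\top+\mathbf P_J\mathbf E'^\top+\mathbf E\mathbf E'^\top\big)\Pi,\qquad\|\mathbf D'\|\le Cn^{-1/5}.$$
Apply (9) once to each of the first two terms of $\mathbf R$ and twice to the third, recalling that $\mathbf A$ has $O(n)$ columns. This gives $\mathbb E\|\mathbf R\mathbf V\|_F^2\le Cp\|\mathbf V\|_F^2/(n\epsilon^4)$. Taking $\mathbf V=\Pi$ and $\mathbf V=\mathbf S$,
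$$\mathbb E\|\mathbf R\|_F^2\le\frac{Cp^2}{n\epsilon^4},\qquad \mathbb E\|\mathbf R\mathbf S\|_F^2\le\frac{Cp}{n\epsilon^4}. \tag{10}$$

*One round.* Let $\Pi'=\mathrm{Top}_{p'}\mathbf H$ with $p'\le p$. Its range lies in that of $\Pi$, and
$$\|(I-\Pi')\mathbf H\|=\sigma_{p'+1}(\mathbf H)\le\frac{\|\mathbf S\|_F+\|\mathbf R\|_F}{\sqrt{p'}}+\|\mathbf D'\| .$$
For a unit vector $y$, Jensen's inequality gives $(y^\top\mathbf Sy)^2\le\|\mathbf S^2y\|$. Maximising over $y$ orthogonal to the range of $\Pi'$,
$$\|(\Pi-\Pi')\mathbf P\|^4\le\|(I-\Pi')\mathbf S^2\|\le\big(\|(I-\Pi')\mathbf H\|+\|\mathbf D'\|\big)\|\mathbf S\|+\|\mathbf R\mathbf S\| .$$
With (10), this yields
$$\mathbb E\|(\Pi-\Pi')\mathbf P\|^4\le C\Big(\frac{p}{\epsilon^2\sqrt{np'}}+\frac1{\sqrt{p'}}+n^{-1/5}\Big).$$

*All rounds.* In round $r\le r_*$ we have $\epsilon=\varepsilon2^{-r-1}$, $p\le2\eta_{r-1}n$ and $p'\ge\eta_{r-1}^{3/2}n\ge n^{1/10}$. Therefore
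$$\mathbb E\|(\Pi_{r-1}-\Pi_r)\mathbf P\|\le C\big(\varepsilon^{-1/2}2^{r/2}\eta_{r-1}^{1/16}+n^{-1/80}\big).$$
Summing over $r\le r_*=O(\log\log n)$ proves (7). The series tends to zero by dominated convergence.

*The merge.* Here $p=O(n^{2/5})$ and $\epsilon$ is fixed, so (10) gives $\mathbb E\|\mathbf H-\mathbf S\|=o(1)$. By Weyl's inequality,
$$\|(\Pi_+-\hat\Pi)\mathbf P\|^2\le\|(I-\hat\Pi)\mathbf S\|\le\sigma_{m+1}(\mathbf S)+2\|\mathbf H-\mathbf S\| .$$
Since $\sigma_{m+1}(\mathbf S)\le\sigma_{m+1}(\mathbf P)^2$, this proves (8). ∎

The Gaussian field has unbounded kernels of infinite rank. The last preparatory result approximates it by bounded kernels of finite rank while keeping (1) exact.

**Proposition 11.** *For every $\delta>0$ there is a finite-dimensional model in some $\mathcal M(\beta,\theta,M)$, with bilinear kernels in bounded latent positions and with $\xi_s(x)=x\in\mathbb R^{d_s}$, in which every edge law $K_a\,dF_s\,dF_t$ is within $\delta$ in total variation of $N(0,\Sigma(\theta_a))$. Here*
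$$\Sigma(\theta)=\begin{pmatrix}I&\theta\\ \theta^\top&I\end{pmatrix}.$$

*Proof.* Let $\omega$ be uniform on the sphere of radius $\sqrt D$ in $\mathbb R^D$, with $D$ large. Let $F_s$ be the law of its first $d_s$ coordinates, which is centred with identity covariance.

For $\|\theta\|<1$, choose matrices $U,U'$ with orthonormal columns and $U^\top U'=\theta$. Let $\nu(\theta)$ be the law of $(U^\top\omega,U'^\top\omega)$. Its marginals are $F_s$ and $F_t$. Since $\mathbb E[\omega\mid U^\top\omega]=UU^\top\omega$, its two regressions are linear, with matrices $\theta^\top$ and $\theta$.

The law $\nu(\theta)$ is also the image of the first $d_s+d_t$ coordinates of $\omega$ under $\Sigma(\theta)^{1/2}$. So it has a density with respect to $F_s\otimes F_t$, it is continuous in $\theta$ in total variation, and exchanging its two arguments gives $\nu(\theta^\top)$. Any fixed number of coordinates of $\omega$ converge in total variation to independent standard normals as $D\to\infty$ [20]. Fix $D$ so that each $\nu(\theta_a)$ is within $\delta/2$ of $N(0,\Sigma(\theta_a))$.

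To obtain finite rank, consider the transition density on the sphere proportional to $(1+\omega^\top\omega'/D)^q$. By symmetry, a step from $\omega$ has mean $b_q\omega$, and $b_q\to1$ as $q\to\infty$. Let $S_s(x,x')$ be the conditional mean of this density, for independent uniform $\omega,\omega'$, given that their first $d_s$ coordinates are $x,x'$.

Then $S_s$ is symmetric and nonnegative. Expanding the power shows that it is a finite sum of products of bounded functions. It satisfies
$$\int S_s(x,x')\,dF_s(x')=1,\qquad\int S_s(x,x')\,x'\,dF_s(x')=b_qx .$$
For $q$ large, define
$$K_a(x,y)=\int S_s(x,x')\,S_t(y,y')\,d\nu(\theta_a/b_q^2)(x',y').$$
These kernels satisfy (1) exactly, and $K_{\bar a}(y,x)=K_a(x,y)$. They have the form $\varphi_s(x)^\top\Lambda_a\varphi_t(y)$, with bounded finite-dimensional $\varphi_s$ common to all layers.

The operator $S_s\otimes S_t$ is a contraction on $L^1(F_s\otimes F_t)$. As $q\to\infty$, it converges to the identity on continuous functions, and hence on all of $L^1$. The edge laws therefore converge to $\nu(\theta_a)$ in total variation, and a large $q$ completes the proof. ∎

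### Proof of Theorem 1

*The coordinates lie near the range of $\mathbf P$.* Let $\mathbf\Xi_t$ be the coordinate matrix of type $t$. By (1) and a variance calculation, $\mathbb E\|\mathbf P^{(a)}\mathbf\Xi_t-\mu_a\mathbf\Xi\theta_a\|_F^2=o(n)$ for every $a:s\to t$. Multiply by $\theta_a^\top$, sum over $a$, and invert $\Phi(I)_s$ using (4). This produces a matrix $\mathbf Y$ with
$$\|\mathbf Y\|_F^2\le Cn,\qquad\mathbb E\|\mathbf\Xi-\mathbf P\mathbf Y\|_F^2=o(n).$$
For any random projectors $\Pi'\preceq\Pi$, it follows that
$$\mathbb E\|\mathcal E(\Pi')-\mathcal E(\Pi)\|\le n_s^{-1}\mathbb E\|(\Pi-\Pi')\mathbf\Xi\|_F^2\le C\,\mathbb E\|(\Pi-\Pi')\mathbf P\|^2+o(1). \tag{11}$$

*Choice of $\varepsilon$ and $\eta$.* By Proposition 8, choose $\varepsilon$ so that $\lambda=1-2\varepsilon$ satisfies $\bar G(\lambda)\preceq\bar G+\frac\delta4I$. By (7), (11) and $\|\mathbf P\|\le C$, choose $\eta$ so that every candidate with these $\varepsilon,\eta$ satisfies, for large $n$,
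$$\mathbb E\,\mathcal E(\Pi_{r_*})\preceq\mathbb E\,\mathcal E(\Pi_0)+\tfrac\delta4I. \tag{12}$$

*Choice of $h$, $N$ and $\vartheta$.* Take $\vartheta$ of the same sizes as $\theta$, and let $\mathbf Z$ have rows $Z_i=\sum_jW_{ij}\xi_j$. Each column of $\mathbf Z$ equals $\mathbf My$ for a vector $y$ with $\|y\|^2\le Cn$. Since $\|(I-\Pi_0)\mathbf M\|^2\le\|\mathbf M\|_F^2/(\eta n)$,
$$n_s^{-1}\,\mathbb E\|(I-\Pi_0)\mathbf Z\|_F^2\le\frac C\eta\,\mathbb E\sum_j\|W_{ij}\|_F^2 . \tag{13}$$

The edges kept in step 1 follow the model with $\lambda\beta$ in place of $\beta$. Both $\sum_j\|W_{ij}\|_F^2$ and $(\xi_i-Z_i)(\xi_i-Z_i)^\top$ are bounded functions of the neighbourhood of $i$ and its latent variables. By Proposition 9(i), their means converge to the corresponding means on the tree, which depend on the model only through $\beta$ and $\theta$.

Only finitely many shapes have at most $N$ vertices. So by Proposition 7, as $\vartheta\to\theta$ these two means tend to limits bounded respectively by
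$$\gamma^{-1}\operatorname{tr}\big(\bar G^{(h)}(\lambda)-\bar G^{(h-1)}(\lambda)\big)\qquad\text{and}\qquad\bar G(\lambda)+\pi_{h,N}I,$$
where $\pi_{h,N}$ is the probability that the tree has more than $N$ vertices down to depth $h$.

The first bound tends to zero as $h\to\infty$, because $\bar G^{(h)}(\lambda)$ converges. Choose $h$ to make (13) small, then $N$ to make $\pi_{h,N}$ small, and then a rational $\vartheta$ close to $\theta$. For every unit vector $v$,
$$\|(I-\Pi_0)\mathbf\Xi v\|\le\|(\mathbf\Xi-\mathbf Z)v\|+\|(I-\Pi_0)\mathbf Z\|_F .$$
By Minkowski's inequality, these choices can be made so that, for large $n$,
$$\mathbb E\,\mathcal E(\Pi_0)\preceq\bar G(\lambda)+\tfrac\delta4I. \tag{14}$$

*Conclusion.* The chosen candidate occurs at every level $\ell\ge\ell_0$, for some $\ell_0$. Since $\Pi_+\succeq\Pi_{r_*}$, (12) and (14) give $\mathbb E\,\mathcal E(\Pi_+)\preceq\bar G+\frac{3\delta}4I$. By (8) and (11),
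$$\mathbb E\,\mathcal E(\hat\Pi)\preceq\bar G+\Big(\tfrac{3\delta}4+C\,\mathbb E\,\sigma_{m+1}(\mathbf P)^2+o(1)\Big)I .$$
The singular value is zero if the dimension is at most $m$. In general its square is at most $\|\mathbf P\|_F^2/m\le C/m$. ∎

### Proof of Theorem 2

*Choice of the model.* Choose $h$ and then $N$ so that
$$\mathbb E[G^{(h)}\mathbf 1_\Omega]\succeq\bar G-\tfrac\delta3I,$$
where $\Omega$ is the event that the tree has at most $N$ vertices down to depth $h$.

Take a model from Proposition 11 with accuracy $\delta'$. Adding one edge at a time shows that, on each shape in $\Omega$, its latent variables are within $2N\delta'$ of the Gaussian field in total variation.

Fix a unit vector $v$ and let $f$ be any predictor of $v^\top x_o$ from the latent variables at depth $h$. Clipping both $f$ and $v^\top x_o$ to $[-T,T]$ does not increase the squared error. After clipping, passing to the Gaussian field changes the mean squared error by at most $8T^2N\delta'$. Undoing the clipping of the Gaussian target changes the root mean squared error by an amount that tends to zero as $T\to\infty$.

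In the Gaussian field, no predictor has mean squared error below $v^\top G^{(h)}v$. Taking $T$ large and then $\delta'$ small, we obtain, for all unit vectors $v$,
$$\mathbb E\big[\mathbf 1_\Omega\operatorname{Var}(v^\top\xi_o\mid\text{shape, latent variables at depth }h)\big]\ge v^\top\bar Gv-\tfrac{2\delta}3. \tag{15}$$

*An arbitrary embedding.* Fix this model and condition on any auxiliary randomness in the embedding. Its projector $\Pi$ is then a function of the layers, with $\operatorname{tr}\Pi=o(n)$. Put $y=\mathbf\Xi v$, and split
$$(\Pi y)_i=f_i+g_i,\qquad f_i=\sum_{j\notin B_i}\Pi_{ij}y_j,\qquad g_i=\sum_{j\in B_i}\Pi_{ij}y_j ,$$
where the sums run over nodes of type $s$.

The variable $f_i$ is $\mathcal G_i$-measurable. On $\Omega_i$, the Cauchy–Schwarz inequality gives
$$g_i^2\le NM^2\sum_j\Pi_{ij}^2=NM^2\,\Pi_{ii},$$
so $\sum_i\mathbf 1_{\Omega_i}g_i^2=o(n)$. By Minkowski's inequality,
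$$\big(v^\top\mathbb E\,\mathcal E(\Pi)\,v\big)^{1/2}\ge\Big(\frac1{n_s}\sum_i\mathbb E\,\mathbf 1_{\Omega_i}(y_i-f_i)^2\Big)^{1/2}-o(1)\ge\Big(\frac1{n_s}\sum_i\mathbb E\,\mathbf 1_{\Omega_i}\operatorname{Var}(y_i\mid\mathcal G_i)\Big)^{1/2}-o(1).$$
By Proposition 9 and the boundedness of $y_i$, the last average converges to the left-hand side of (15), uniformly in $v$. This proves the theorem. ∎

### Proof of Theorem 4

Part (i) was proved in Proposition 8.

For (ii), deleting subtrees removes observations and so cannot increase any $Q_j$. Each summand in (2) is increasing in $Q_j$. Splitting the children of the root between $\mathcal K$ and $\mathcal K'$ gives the stated inequality.

Now delete a layer $a:s\to t$ with $\theta_a\ne0$. If the root has an $a$-child $j$, then $\Gamma_o$ falls by at least $\theta_aQ_j\theta_a^\top$. This matrix is nonzero with positive probability, because $\bar Q_t$ is positive definite. Hence $\operatorname{tr}\bar Q_s$ strictly decreases.

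For (iii), the map $\Phi$ stays fixed and $\gamma\to1$. Let $f(Q)=I-(I+\Phi(Q))^{-1}$. This map is monotone, so $f^h(I)$ decreases to its largest positive semidefinite fixed point $Q_*$.

Each summand in (2) equals $\theta_aQ_j^{(h-1)}\theta_a^\top+O(\beta_a^{-2})$. The sum therefore has mean $\Phi(\bar Q^{(h-1)})+o(1)$ and variance $o(1)$. By induction, $\bar Q^{(h)}\to f^h(I)$ for every $h$.

On a component with $\tau>1$, (6) holds with a fixed $\kappa$, and letting $h\to\infty$ gives $\bar Q\to Q_*$. On a component with $\tau\le1$ we have $\bar Q=0$. There $Q_*=0$ as well, since otherwise
$$\langle Q_*,\Phi(Q_*)\rangle=\langle Q_*,Q_*(I-Q_*)^{-1}\rangle>\langle Q_*,Q_*\rangle,$$
which contradicts $\tau\le1$. ∎
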